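\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mU}{{\bf U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\numberwithin{equation}{section}
\title[Optimal coupling of trigonometric sums]{Optimal Gaussian coupling of trigonometric sums of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how closely the first $r$ cosine coefficients of $n$ i.i.d.\ standardized random variables can be coupled with independent normal variables. Suppose the common law has all moments, and its first nonzero cumulant beyond the variance has order $q$. Then for fixed $\eta>0$ and $q-1\le r\le n^{1-\eta}$, the least expected maximal error is of exact order $(r/n)^{(q-2)/2}$. The lower bound extends to $q-1\le r<n/2$. The law need not be smooth, and for random signs the order is $r/n$.

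For such laws, the coupling argument by which Bercu and Bryc proved asymptotic normality of the empirical CDF applies exactly when $r=o(n^{(q-2)/(q-1)})$. By another argument we prove asymptotic normality whenever $r\to\infty$, $r=o(n)$ and fifth moments are bounded. An example shows that this range cannot be enlarged.
\end{abstract}
\maketitle

\section{Results}
In their work on empirical measures of weighted sums, Bercu and Bryc \cite{BB} compared the Fourier coefficients of independent random variables with independent normal variables by constructing both on one probability space. Our main result determines how accurate such a construction can be. Let $X_1,X_2,\dots$ be independent with $E(X_j)=0$ and $E(X_j^2)=1$. For $1\le k\le r<n/2$ put
\begin{equation}\label{S}
S_{n,k}=\sqrt{\frac2n}\sum_{j=1}^nX_j\cos\frac{2\pi jk}{n},\qquad
T_{n,k}=\sqrt{\frac2n}\sum_{j=1}^nX_j\sin\frac{2\pi jk}{n}.
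\end{equation}
A \emph{coupling} is a joint realization of $S_{n,1},\dots,S_{n,r}$ and of i.i.d.\ standard normal variables $Z_1,\dots,Z_r$. Its error, and the least expected error over all couplings, are
$$
\mathcal E_{n,r}=\max_{1\le k\le r}|S_{n,k}-Z_k|,\qquad W_{n,r}=\inf E(\mathcal E_{n,r}).
$$
We write $\Phi$ for the standard normal CDF and $\Rightarrow$ for weak convergence.

Under an exponential moment condition, Sakhanenko's strong approximation \cite{Sak} and summation by parts give $W_{n,r}\le Cr\log n/\sqrt n$, see \cite[(2.11)]{BB} and compare \cite{GN}. This coupling is used in \cite[Proposition 1.2]{BB} to show that
\begin{equation}\label{CLT}
\frac1{\sqrt{r_n}}\sum_{k=1}^{r_n}\left(1_{\{S_{n,k}\le x\}}-\Phi(x)\right)\Rightarrow N\bigl(0,\Phi(x)(1-\Phi(x))\bigr)
\end{equation}
when $r_n\to\infty$ and $r_n^3(\log n)^2=o(n)$. (We follow the numbering of the arXiv version. The almost sure limit theorem of \cite{BB} was withdrawn in \cite{BBe} and is not used here.)

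Suppose now that the $X_j$ are i.i.d., have finite moments of all orders, and are not normal. Denote their cumulants by $\kappa_a$. The normal law is determined by its moments, so we can define
\begin{equation}\label{q}
q=\min\{a\ge3:\kappa_a\ne0\},\qquad \rho=\rho_{n,r}=(r/n)^{(q-2)/2}.
\end{equation}

\begin{theorem}[Optimal coupling]\label{T1}
Suppose $X_1,X_2,\dots$ are i.i.d., standardized and not normal, with finite moments of all orders. Let $1\le r<n/2$.
\begin{enumerate}
\item There is $c>0$, depending only on the law of $X_1$, such that
$$W_{n,r}\ge c\,(r/n)^{(q-2)/2}\quad\mbox{if } r\ge q-1.$$
\item For $0<\eta<1$ there is $C$, depending only on $\eta$ and the law of $X_1$, such that
$$W_{n,r}\le C\,(r/n)^{(q-2)/2}\quad\mbox{if } r\le n^{1-\eta}.$$
The same bound holds for coupling the $2r$ sums $S_{n,k},T_{n,k}$ with $2r$ i.i.d.\ standard normal variables.
\end{enumerate}
\end{theorem}

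In the common range of the two parts, the order is therefore $\sqrt{r/n}$ when $E(X_1^3)\ne0$. It is $r/n$ for random signs, and $(r/n)^2$ for the law with masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$. Taking the maximum over $k$ costs no logarithmic factor. Our upper bound does not cover $r=n^{1-o(1)}$.

For bounded $X_j$, the high-dimensional Wasserstein bounds developed in \cite{Zhai,EMZ,Bonis,FSWW} give a root mean square error of order $\sqrt{r/n}$ per coordinate. Couplings in the maximum norm, including versions that exploit matching moments, are in \cite{CMU1,CMU2}. For signs, however, no bound that uses only the orthogonality and the size of the weights can go below $\sqrt{r/n}$. Indeed, let $n=rL$, and replace the cosine weights by an $r\times r$ Hadamard matrix with each column repeated $L$ times, divided by $\sqrt n$. The vector of sums then lies in a rotated copy of $L^{-1/2}\ZZ^r$, so every coupling has expected error at least $cL^{-1/2}$. This is the lattice obstruction of Zhai \cite{Zhai}. Faster rates under matching moments are known for sufficiently regular laws \cite{Bobkov,Fathi}, and Klartag and Sodin \cite{KS} showed that for a single sum suitable weights can take the place of regularity. The main work in Theorem \ref{T1} is to show that trigonometric weights do this for every law as above, to every order, and in dimension up to $n^{1-\eta}$.

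If we disregard an event of small probability, the error undergoes an abrupt transition at $r\rho^2=1$, that is, at $r=n^{(q-2)/(q-1)}$.

\begin{proposition}\label{T2}
Let $X_1,X_2,\dots$ be as in Theorem \ref{T1}, and let $B>0$. There are $c,C>0$ such that for all $1\le r<n/2$ some coupling satisfies
\begin{equation}\label{below}
\Pr(\mathcal E_{n,r}>n^{-B})\le C\sqrt r\,\rho,
\end{equation}
while every coupling satisfies
\begin{equation}\label{above}
\Pr(\mathcal E_{n,r}\le c\rho)\le \frac{C}{r\rho^2}.
\end{equation}
\end{proposition}

For signs, the first $o(n^{2/3})$ coefficients can thus be matched to within any fixed power of $1/n$, with probability tending to one. If $r/n^{2/3}\to\infty$, every coupling errs by at least $cr/n$ with probability tending to one.

The limit theorem \eqref{CLT} survives beyond this transition, and its range can also be found exactly.

\begin{proposition}\label{T3}\
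\begin{enumerate}
\item Suppose $X_1,X_2,\dots$ are independent and standardized, with $\sup_jE|X_j|^5<\infty$. Let $[u^{(n)}_{k,j}]$ be real $r_n\times n$ matrices with orthonormal rows such that
$$r_n\to\infty,\qquad r_n\max_{k,j}|u_{k,j}^{(n)}|^2\to0.$$
Then \eqref{CLT} holds for every $x$, with $\sum_ju^{(n)}_{k,j}X_j$ in place of $S_{n,k}$. In particular, it holds for \eqref{S} whenever $r_n\to\infty$ and $r_n=o(n)$.
\item Let the $X_j$ be independent copies of $(\xi+\zeta)/\sqrt2$, where $\xi$ is a symmetric sign and $\zeta$ is an independent standard normal variable. If $r_n<n/2$ and $\limsup r_n/n>0$, then \eqref{CLT} fails for the sums \eqref{S} at every $x\ne0$.
\end{enumerate}
\end{proposition}

The failure in part (2) is caused by the fourth cumulant. A similar effect is known for functionals of the full periodogram, see \cite{FS}. Two consequences of the coupling bounds follow, and the remaining proofs are in Section \ref{Proofs}.

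\subsection{Application to the coupling method}
The proof of \eqref{CLT} in \cite{BB} requires couplings such that
\begin{equation}\label{need}
\sqrt{r_n}\,\mathcal E_{n,r_n}\to0\mbox{ in probability.}
\end{equation}
The best possible coupling takes this argument to $o(n^{1/2})$ when $q=3$, and to $o(n^{2/3})$ for signs.

\begin{corollary}
Let $X_1,X_2,\dots$ be as in Theorem \ref{T1}, and let $r_n\to\infty$, $r_n<n/2$. Couplings with property \eqref{need} exist if and only if $r_n=o(n^{(q-2)/(q-1)})$.
\end{corollary}
\begin{proof}
The condition says that $\sqrt{r_n}\rho\to0$. It is sufficient by \eqref{below} with $B=1$. Conversely, assume \eqref{need}, and take $f$ from Lemma \ref{L1} below. The variables $\sqrt{r_n}(f(S)-f(Z))$ tend to zero in probability and have bounded variances. They are therefore bounded in $L^2$, and their means tend to zero. These means have modulus at least $c\sqrt{r_n}\rho$.
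\end{proof}

\subsection{Application to periodograms}
Let $I_{n,k}=n^{-1}|\sum_{j=1}^nX_je^{-2\pi\ii jk/n}|^2$.

\begin{corollary}
Under the assumptions of Theorem \ref{T1}(2), the ordinates $I_{n,k}$ can be realized together with i.i.d.\ standard exponential variables $e_k$ so that
$$E\max_{k\le r}\left|\sqrt{I_{n,k}}-\sqrt{e_k}\right|\le C(r/n)^{(q-2)/2}.$$
\end{corollary}
\begin{proof}
Apply the Lipschitz map $(x,y)\mapsto\sqrt{(x^2+y^2)/2}$ to each pair $(S_{n,k},T_{n,k})$ and to its normal counterpart.
\end{proof}

\section{Proofs}\label{Proofs}
Below, $\mU=[u_{k,j}]$ is a $d\times n$ matrix with orthonormal rows and with columns $u_j\in\RR^d$. We put $S=\sum_jX_ju_j$ and let $Z$ be a standard normal vector in $\RR^d$. We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_p$ for $L^p$ norms. The $k$-th partial derivative is $D_k$, and $\partial_j=\sum_ku_{k,j}D_k$ is the derivative along $u_j$. By orthonormality,
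\begin{equation}\label{frame}
\sum_j\langle u_j,x\rangle^2=|x|^2,\qquad \sum_j\partial_j^2=\sum_kD_k^2.
\end{equation}
Constants may depend on the law of the $X_j$ and on the parameters that are held fixed, but not on $n$, $r$ or any index. We put $\beta=\sqrt{2r/n}$, so that $\beta^{q-2}$ is a constant multiple of $\rho$.

\subsection{Proof of the lower bounds}
Here $d=r$, and $\mU$ is the cosine matrix from \eqref{S}.

\begin{lemma}\label{L1}
For $q-1\le r<n/2$ there is $f:\RR^r\to\CC$ such that $|f(x)-f(y)|\le|x-y|_\infty$ and
$$|Ef(S)-Ef(Z)|\ge c\rho,\qquad \Var f(S)+\Var f(Z)\le C/r.$$
\end{lemma}
\begin{proof}
For a small constant $0<s\le1$, let
$$f(x)=\frac1n\sum_{j=1}^n\exp\left(\ii s\langle u_j,x\rangle/\beta\right).$$
By \eqref{frame} and the Cauchy--Schwarz inequality, $|f(x)-f(y)|\le|x-y|/\sqrt{2r}\le|x-y|_\infty$.

The numbers $P_{ij}=\langle u_i,u_j\rangle$ satisfy $|P_{ij}|\le\beta^2$ and $\sum_iP_{ij}^2=P_{jj}\le\beta^2$. Hence $b_j=\beta^{-q}\sum_iP_{ij}^q$ is at most $\beta^{q-2}$ in modulus. Expanding the logarithm of the characteristic function of $X_1$ at the points $sP_{ij}/\beta$, we get
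$$
Ee^{\ii s\langle u_j,S\rangle/\beta}=\exp\Bigl(-\frac{s^2P_{jj}}{2\beta^2}+\frac{\kappa_q(\ii s)^q}{q!}b_j+O(s^{q+1}\beta^{q-1})\Bigr).
$$
Therefore, with an implied constant independent of $s$,
\begin{equation}\label{gapmean}
Ef(S)-Ef(Z)=\frac{\kappa_q(\ii s)^q}{q!}\,\frac1n\sum_jb_j+O(s^{q+1}\beta^{q-2}).
\end{equation}
Next,
$$\sum_{i,j}P_{ij}^q=\sum_{k_1,\dots,k_q}\Bigl(\sum_ju_{k_1,j}\cdots u_{k_q,j}\Bigr)^2.$$
The inner sum is $(2/n)^{q/2}2^{-q}n$ times the number of choices of signs for which $n$ divides $\pm k_1\pm\dots\pm k_q$. That number is positive for the $\binom r{q-1}\ge cr^{q-1}$ tuples with $k_1+\dots+k_{q-1}=k_q$. So $\sum_{i,j}P_{ij}^q\ge cr^{q-1}n^{2-q}$, which means that $n^{-1}\sum_jb_j\ge c\beta^{q-2}$. We fix $s$ so small that the first term of \eqref{gapmean} is at least twice the second in modulus.

For the variance, note that $|\partial_i^2f|\le(n\beta^2)^{-1}\sum_jP_{ij}^2\le1/n$. Expansion about $S-X_iu_i$ shows that resampling $X_i$ changes $f(S)$, in mean square, by at most
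$$CE|\partial_if(S-X_iu_i)|^2+Cn^{-2}\le C'E|\partial_if(S)|^2+C'n^{-2}.$$
Since $\sum_i|\partial_if|^2=|\nabla f|^2\le1/r$, the Efron--Stein inequality gives $\Var f(S)\le C/r$. The same argument applies to normal $X_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(1) and of \eqref{above}]
Let $r\ge q-1$. Under any coupling, $f(S)-f(Z)$ is at most $\mathcal E_{n,r}$ in modulus. Its mean has modulus at least $c\rho$, which proves Theorem \ref{T1}(1). Its variance is at most $C/r$, so Chebyshev's inequality gives \eqref{above}. If $r<q-1$, then $r\rho^2<q$ and \eqref{above} is trivial.
\end{proof}

\subsection{Proof of the upper bounds}
Here $d=2r$, and $\mU$ contains both the cosine and the sine rows. Fix $0<\eta<1$ and $A\ge q$, assume $r\le n^{1-\eta}$, and put
$$\sigma=n^{-A},\qquad\eps=n^{-\eta/8}.$$
We may assume that $n$ is large. Column indices are read modulo $n$, and $\Delta$ is the forward difference in this index. Since the frequencies lie between $1$ and $r$,
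\begin{equation}\label{smooth}
\sum_ju_j=0,\qquad|\Delta^au_j|\le(2\pi r/n)^a\le(2\pi)^an^{-\eta a}\quad(a\ge0).
\end{equation}
Let $\mathcal G$ be the class of functions $G(x)=E\widetilde G(x+\sigma Z)$ with $\widetilde G$ measurable and $|\widetilde G|\le1$.

The proof has three parts. Lemma \ref{L2} shows that the law of $S$, blurred only at the scale $\sigma$, varies slowly along every $u_j$. Lemmas \ref{L3} and \ref{L4} turn this into integration by parts formulas. Lemma \ref{L5} then lets us run the Stein kernel argument of \cite{LNP} in the maximum norm.

\begin{lemma}\label{L2}
Fix $m,M\ge1$. For all $G\in\mathcal G$, $x\in\RR^d$, indices $j_1,\dots,j_m$, and sets $J$ of at most $M$ indices,
$$\Bigl|E\,\partial_{j_1}\cdots\partial_{j_m}G\Bigl(x+\sum_{i\notin J}X_iu_i\Bigr)\Bigr|\le C\eps^m.$$
\end{lemma}
\begin{proof}
\emph{Step 1: notation.} If $g$ is the Fourier transform of a finite complex measure, let $\|g\|_\cA$ be the total variation of that measure. This norm is submultiplicative, equals $1$ for characteristic functions, and does not increase under composition with a linear map. For functions on $\RR^p$, the Cauchy--Schwarz inequality and Plancherel's theorem give
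\begin{equation}\label{sob}
\|g\|_\cA\le C_p\max_{|\alpha|\le p}\|D^\alpha g\|_2.
\end{equation}
Let $\varphi$ be the characteristic function of $X_1$. For $\xi\in\RR^d$ and $0<\tau\le1$ put
$$\theta_j=\langle u_j,\xi\rangle,\qquad\Psi_{\tau,J}(\xi)=e^{-\tau\sigma^2|\xi|^2/2}\prod_{i\notin J}\varphi(\theta_i).$$
We will show, by descending induction on $a\ge0$, that for all fixed $m,\tau,M$,
\begin{equation}\label{ind}
\|(\Delta^a\theta_{j_1})\cdots(\Delta^a\theta_{j_m})\Psi_{\tau,J}\|_\cA\le C\eps^m\qquad(|J|\le M).
\end{equation}
For $a=0$ and $\tau=1$, the left side is the $L^1$ norm of $\partial_{j_1}\cdots\partial_{j_m}$ applied to the density of $\sum_{i\notin J}X_iu_i+\sigma Z$. So \eqref{ind} implies the lemma.

Write $g\equiv g'$ if $\|(g-g')\Psi_{\tau,J}\|_\cA=O(n^{-K})$ for all fixed $K,\tau,M$, uniformly over $|J|\le M$ and over the indices on which $g,g'$ depend. We may add up to $n$ such relations, and multiply them by functions of bounded norm. We may also multiply them by $\theta_j$, because $\Psi_{\tau,J}=e^{-\tau\sigma^2|\xi|^2/4}\Psi_{\tau/2,J}$ and
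\begin{equation}\label{lin}
\|\langle v,\xi\rangle e^{-c\sigma^2|\xi|^2}\|_\cA\le C|v|/\sigma\qquad\mbox{for fixed }c>0.
\end{equation}

Let $\nu(y)=(1-|\varphi(y)|^2)^{1/2}=\|e^{\ii y(X_1-X_2)}-1\|_2/\sqrt2$. This function is even and subadditive, and $|\varphi|\le e^{-\nu^2/2}$. Choose $c_0>0$ so that $\nu(y)\ge|y|/2$ for $|y|\le2c_0$. Fix a smooth even real function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\chi_0(y)=\chi(y/c_0)$ and $\chi_\eps(y)=\chi(y/\eps)$. Both have norm $\|\chi\|_\cA$.

\emph{Step 2: a gap.} We claim that for fixed $b$ and any $y=\pm\theta_{j_1}\pm\dots\pm\theta_{j_b}$, with repetitions allowed,
\begin{equation}\label{gap}
\chi_0(y)\equiv\chi_\eps(y).
\end{equation}
Fix $K,\tau,M$. Let $L=\lceil n^{\eta/2}\rceil$, and fix an integer $N$ with $\eta N/2\ge K+A+1$. For each $s\le b$ choose $L$ progressions of the form
$$\{j_s+h,\ j_s+2h,\ \dots,\ j_s+Nh\},\qquad1\le h\le CL,$$
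so that all $bL$ of them are disjoint from each other and from $J$. This can be done greedily: at most $M+bLN$ indices have to be avoided, and each of them excludes at most $N$ values of $h$.

For every index $j_s+\ell$ in a progression belonging to $s$, replace $u_{j_s+\ell}$ by the Newton polynomial $\sum_{a<N}\binom\ell a\Delta^au_{j_s}$. By \eqref{smooth}, this moves the vector by at most $\binom\ell N\max_j|\Delta^Nu_j|\le Cn^{-\eta N/2}$. Let $\widetilde\Psi$ be the resulting modification of $\Psi_{\tau,J}$. A shift by $v$ changes the law of $\sqrt\tau\sigma Z$ by at most $C|v|/\sigma$ in total variation. Conditioning on the $X_i$, we get
$$\|\Psi_{\tau,J}-\widetilde\Psi\|_\cA\le CLn^{A-\eta N/2}\le Cn^{-K}.$$

It remains to bound $(\chi_0-\chi_\eps)(y)\widetilde\Psi$. The vector $z=(z_{a,s})=(\Delta^a\theta_{j_s})_{a<N,\,s\le b}$ has fixed dimension $p=bN$ and depends linearly on $\xi$, with $|z|\le C|\xi|$. So for small $c>0$, the function $e^{-\tau\sigma^2|\xi|^2/2+c\sigma^2|z|^2}$ is a normal characteristic function. Thus $(\chi_0-\chi_\eps)(y)\widetilde\Psi$ is a characteristic function multiplied by
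$$
H(z)=(\chi_0-\chi_\eps)\Bigl(\sum_s\pm P_s(0)\Bigr)\,e^{-c\sigma^2|z|^2}\prod_{s,h}\prod_{i=1}^N\varphi(P_s(ih)),
$$
where $P_s(\ell)=\sum_{a<N}\binom\ell az_{a,s}$ and $(s,h)$ runs over the chosen progressions.

Regard $H$ as a function on all of $\RR^p$. On its support $\eps\le|\sum_s\pm P_s(0)|\le2c_0$, so $\nu(P_s(0))\ge\eps/(2b)$ for some $s$. Since $P_s$ has degree less than $N$,
$$P_s(0)=\sum_{i=1}^N(-1)^{i-1}\binom NiP_s(ih),\quad\mbox{and so}\quad\nu(P_s(0))\le2^N\max_{1\le i\le N}\nu(P_s(ih)).$$
Hence each of the $L$ progressions belonging to this $s$ contributes a factor of modulus at most $e^{-c\eps^2}$. In every term of a derivative of $H$ of order at most $p$, at least $L-p$ of these factors are not differentiated. The derivatives of $\varphi$ are bounded and $L\eps^2\ge n^{\eta/4}$, so \eqref{sob} gives $\|H\|_\cA\le n^C\exp(-cn^{\eta/4})$. This proves \eqref{gap}.

\emph{Step 3: the induction.} If $\eta a\ge A+1$, then \eqref{ind} follows from \eqref{smooth} and \eqref{lin}. Suppose that it holds for $a+1$. Put $y_j=\Delta^a\theta_j$ and $x_j=y_{j+1}-y_j$. Relation \eqref{gap} applies to $x_j$ and to $y_j-y_i$, with $b=2^{a+1}$.

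For every $m\ge1$ we can write $1-\chi_0(x)=x^mh_m(x)$, where $\|h_m\|_\cA<\infty$ by \eqref{sob}. The induction hypothesis gives $\|(1-\chi_0(x_j))\Psi_{\tau,J}\|_\cA\le C_m\eps^m$ for every $m$. So $\chi_0(x_j)\equiv1$, and by \eqref{gap} also $\chi_\eps(x_j)\equiv1$.

Let $v=y_j-y_i$ and $v'=y_{j+1}-y_i=v+x_j$. Since $4\eps\le c_0$,
$$
\chi_0(v)\equiv\chi_\eps(v)\chi_\eps(x_j)=\chi_\eps(v)\chi_\eps(x_j)\chi_0(v')\equiv\chi_0(v)\chi_0(v').
$$
The same holds with $v$ and $v'$ exchanged, so $\chi_0(y_j-y_i)\equiv\chi_0(y_{j+1}-y_i)$ uniformly in $i,j$. Adding at most $n$ of these relations, starting from $j=i$, we get $\chi_0(y_j-y_i)\equiv1$. By \eqref{gap}, $\chi_\eps(y_j-y_i)\equiv1$ for all $i,j$.

Finally, $\sum_jy_j=0$ by \eqref{smooth}. Therefore
$$y_i=\frac1n\sum_j(y_i-y_j)\equiv g_i,\quad\mbox{where}\quad g_i=\frac1n\sum_j(y_i-y_j)\chi_\eps(y_i-y_j).$$
Here $\|g_i\|_\cA\le\eps\|y\chi(y)\|_\cA=C\eps$. Since $y_{j_1}\cdots y_{j_m}\equiv g_{j_1}\cdots g_{j_m}$, we obtain \eqref{ind} for $a$.
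\end{proof}

The next lemma is a version of the standard iteration for irregular sampling, compare \cite{Gro}.

\begin{lemma}\label{L3}
Fix $M$, and for $1\le s\le M$ let $I_s$ be the set of $i\in\{1,\dots,n\}$ congruent to $s$ modulo $M$. For large $n$ there are real $n\times n$ matrices $w^s$, with $w^s_{ji}=0$ for $i\notin I_s$, such that
$$u_j=\sum_iw^s_{ji}u_i,\qquad|w^s_{ji}|\le C\beta^2,\qquad\sum_i|w^s_{ji}|\le C,\qquad\sum_j|w^s_{ji}|\le C.$$
\end{lemma}
\begin{proof}
With $\chi$ as above, let $V_{ji}=n^{-1}\sum_{k\in\ZZ}\chi(k/r)e^{2\pi\ii k(j-i)/n}$. Then $V\mU^T=\mU^T$ when $n\ge3r$. By Poisson summation, $V_{ji}=\frac rn\sum_{\ell\in\ZZ}\check\chi\left(\frac rn(j-i+\ell n)\right)$ for a Schwartz function $\check\chi$. So $V$ has entries $O(\beta^2)$ and bounded absolute row and column sums. The matrix $[V_{j+1,i}-V_{j,i}]$ has absolute row and column sums $O(\beta^2)$.

Let $R$ be the matrix whose $j$-th row has a single nonzero entry, equal to $1$, at the first element of $I_s$ that follows $j$ cyclically. This element is within $2M$ steps of $j$. Hence $V(I-R)V$ has absolute row and column sums $O(\beta^2)$, which are at most $1/2$ for large $n$. Since $(I-V(I-R)V)\mU^T=VR\mU^T$, the Neumann series shows that $w^s=(I-V(I-R)V)^{-1}VR$ has all the required properties.
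\end{proof}

For a real array $c=c(j_1,\dots,j_m)$ of order $m$, write
$$[c]=\max_{j_1}\sum_{j_2,\dots,j_m}|c(j_1,\dots,j_m)|,\qquad c(\partial)=\sum_{j_1,\dots,j_m}c(j_1,\dots,j_m)\,\partial_{j_1}\cdots\partial_{j_m}.$$

\begin{lemma}\label{L4}
Fix $K$ and $m\ge1$. For every array $c$ of order $m$ there is a polynomial $Q$ in $X_1,\dots,X_n$ such that $\|Q\|_8\le C[c]\sqrt n\,\beta^{m-1}$ and
$$\left|E\,c(\partial)G(S)-E(QG(S))\right|\le C[c]\,n^{-K}\qquad\mbox{for all }G\in\mathcal G.$$
\end{lemma}
\begin{proof}
We may assume $[c]=1$, so that $\sum|c|\le n$. Fix $M\ge q$ with $n\eps^M\le n^{-K}$. For $m\ge M$, Lemma \ref{L2} allows us to take $Q=0$. For $m<M$ we use descending induction.

We need the cumulant expansion, see \cite{Bar}: there is a finite signed measure $\omega$ such that for smooth $g$ with bounded derivatives,
\begin{equation}\label{cum}
E(X_1g(X_1))=\sum_{a=1}^M\frac{\kappa_{a+1}}{a!}Eg^{(a)}(X_1)+\int g^{(M+1)}d\omega.
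\end{equation}
Indeed, this holds with no remainder for polynomials of degree at most $M$, and Taylor's formula with integral remainder gives the rest.

Put $Y_{s,j}=\sum_iw^s_{ji}X_i$ and
$$Q_0=\sum_{j_1,\dots,j_m}c(j_1,\dots,j_m)\,Y_{1,j_1}\cdots Y_{m,j_m}.$$
The families $(Y_{s,j})_j$ are independent for different $s$. By Lemma \ref{L3} and the Marcinkiewicz--Zygmund inequality, $\|Y_{s,j}\|_8\le C(\sum_i|w^s_{ji}|^2)^{1/2}\le C\beta$. Write $Q_0=\sum_{i\in I_1}b_iX_i$, where the $b_i$ depend only on the variables outside $I_1$. The column sums of $w^1$ are bounded, so $\|b_i\|_8\le C\beta^{m-1}$. The same inequality, applied conditionally, now gives
$$\|Q_0\|_8\le C\Bigl(\sum_i\|b_i\|_8^2\Bigr)^{1/2}\le C\sqrt n\,\beta^{m-1}.$$

Every monomial $X_{i_1}\cdots X_{i_m}$ in $Q_0$ has distinct indices. In $E(X_{i_1}\cdots X_{i_m}G(S))$ we can therefore apply \eqref{cum} to each of the $m$ variables. The terms that involve $\omega$ are $O(\eps^M)$, by Lemma \ref{L2} with $J=\{i_1,\dots,i_m\}$. Since $\sum_iw^s_{ji}\partial_i=\partial_j$, summation shows that up to an error $O(n\eps^M)$, the expectation $E(Q_0G(S))$ equals
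$$
\sum_{j_1,\dots,j_m}c(j_1,\dots,j_m)\,E\prod_{s=1}^m\Bigl(\partial_{j_s}+\sum_{a=2}^M\frac{\kappa_{a+1}}{a!}\sum_iw^s_{j_si}\partial_i^a\Bigr)G(S).
$$
Expanding the product gives $E\,c(\partial)G(S)$ plus a bounded number of terms $E\,c'(\partial)G(S)$, with arrays $c'$ of orders between $m+1$ and $mM$. Each has $[c']\le C$, by the column sum bound for $w^1$ and the row sum bounds for the other $w^s$. Let $Q'$ be the polynomial which the induction hypothesis assigns to $c'$. Since $\beta\le1$, we can take $Q=Q_0-\sum Q'$.
\end{proof}

The following inequality is the reason why no logarithm appears. Its use of the symmetry of the Hessian is in the spirit of Talagrand's level-two inequality \cite{Tal}, and its use of martingales is in the spirit of \cite{EG}.

\begin{lemma}\label{L5}
Let $f:\RR^d\to\RR$ be smooth with bounded derivatives, and suppose $\sum_k|D_kf|\le1$. Then for every real matrix $\Gamma$, every $x$ and every $t>0$,
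$$\Bigl|\sum_{k,l}\Gamma_{kl}\,ED_kD_lf(x+\sqrt tZ)\Bigr|\le C\,t^{-1/2}d^{1/4}\Bigl(\sum_{k,l}\Gamma_{kl}^8\Bigr)^{1/8},$$
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Replacing $f$ by $f(x+\sqrt t\,\cdot)/\sqrt t$, we may take $x=0$ and $t=1$. Let $(B_s)$ be a Brownian motion in $\RR^d$. Using the positive and negative parts of $D_kf$, define the bounded positive martingales
$$M_k^\pm(s)=\frac1d+E\left((D_kf)^\pm(B_1)\mid B_s\right),\qquad dM_k^\pm=\sum_lh^\pm_{kl}\,dB^l.$$
The matrix $H_{kl}(s)=h_{kl}^+-h^-_{kl}=E(D_kD_lf(B_1)\mid B_s)$ is symmetric. The variables $a_k=M_k^++M_k^-$ satisfy $\sum_ka_k\le3$, so $0\le\sum_{k,\pm}(M_k^\pm)^{1/2}\le\sqrt{6d}$. It\^o's formula for this sum gives
$$\frac18E\int_0^1\sum_{k,l,\pm}(h_{kl}^\pm)^2(M_k^\pm)^{-3/2}ds\le\sqrt{6d}.$$
By the symmetry of $H$ and the inequality $2(a_ka_l)^{-3/4}\le a_k^{-3/2}+a_l^{-3/2}$,
$$E\int_0^1\sum_{k,l}H_{kl}^2(a_ka_l)^{-3/4}ds\le E\int_0^1\sum_{k,l}H_{kl}^2a_k^{-3/2}ds\le16\sqrt{6d}.$$
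On the other hand, $\sum_{k,l}\Gamma_{kl}^2(a_ka_l)^{3/4}\le9^{3/4}(\sum_{k,l}\Gamma_{kl}^8)^{1/4}$ by H\"older's inequality. The sum to be estimated equals $E\int_0^1\sum_{k,l}\Gamma_{kl}H_{kl}(s)\,ds$, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(2)]
By the Kantorovich--Rubinstein theorem for the norm $|\cdot|_\infty$ and by mollification, it suffices to show that $|Ef(S)-Ef(Z)|\le C\rho$ for $f$ as in Lemma \ref{L5}. Take $Z$ independent of the $X_j$, and put
$$F_t(x)=Ef(\sqrt{1-t}\,x+\sqrt tZ),\qquad t_0=2\sigma^2,\qquad S'=\sqrt{1-t_0}\,S+\sqrt{t_0}\,Z.$$
Then $F_1=Ef(Z)$, $EF_{t_0}(S)=Ef(S')$, and
\begin{equation}\label{start}
E|S'-S|_\infty\le C\sqrt r\,n^{-A}\le C\rho.
\end{equation}
Let $K=A+q+2$, and take $M$ as in the proof of Lemma \ref{L4}. Normal integration by parts, \eqref{frame} and \eqref{cum} give
\begin{multline}\label{der}
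-2(1-t)\frac d{dt}EF_t(S)=\sum_jE\left(X_j\partial_jF_t(S)-\partial_j^2F_t(S)\right)\\
=\sum_{a=q}^{M+1}\frac{\kappa_a}{(a-1)!}\sum_jE\partial_j^aF_t(S)+\sum_j\int E\partial_j^{M+2}F_t(S-X_ju_j+yu_j)\,\omega(dy).
\end{multline}
For $t_0\le t<1$ we have $F_t(x)=E\widetilde F_t(x+\sigma Z)$, where
$$\widetilde F_t(x)=Ef\bigl(\sqrt{1-t}\,x+\sqrt{t-(1-t)\sigma^2}\,Z\bigr).$$
Since $|D_kf|\le1$ and $t-(1-t)\sigma^2\ge\sigma^2$, we have $|D_kD_l\widetilde F_t|\le(1-t)/\sigma$. Thus $\sigma(1-t)^{-1}D_kD_lF_t\in\mathcal G$.

In \eqref{der}, write $\partial_j^aF_t=\sum_{k,l}u_{k,j}u_{l,j}\partial_j^{a-2}D_kD_lF_t$. We bound the last sum in \eqref{der} by Lemma \ref{L2}. To the other terms we apply Lemma \ref{L4}, with the diagonal arrays $c(j,\dots,j)=u_{k,j}u_{l,j}$. These have order $a-2\ge q-2$ and satisfy $[c]\le2/n$. We obtain random variables $\Gamma_{kl}$ with
$$\|\Gamma_{kl}\|_8\le Cn^{-1/2}\beta^{q-3}\le C\rho/\sqrt r,$$
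such that \eqref{der} equals
$$E\sum_{k,l}\Gamma_{kl}D_kD_lF_t(S)+O\left((1-t)d^2n^{A-K}\right).$$
Here $d^2n^{A-K}\le n^{-q}\le\rho$. Lemma \ref{L5}, applied conditionally on the $X_j$, now yields
$$\Bigl|\frac d{dt}EF_t(S)\Bigr|\le Ct^{-1/2}d^{1/4}\Bigl(\sum_{k,l}E\Gamma_{kl}^8\Bigr)^{1/8}+C\rho\le C'\rho\,t^{-1/2}.$$
We integrate over $[t_0,1]$ and add \eqref{start}. This proves the bound for the $2r$ sums, and hence for the cosine sums alone.
\end{proof}

\begin{proof}[Proof of \eqref{below}]
The bound is trivial unless $r\le n^{(q-2)/(q-1)}$, so we can take $\eta=1/(q-1)$ and $A=B+q$. We use \eqref{der} again, now for smooth $f$ with bounded derivatives and $|f|\le1$. In this case $|\nabla F_t|\le\sqrt{(1-t)/t}$, and $\sigma(1-t)^{-1/2}D_kF_t\in\mathcal G$ for $t_0\le t<1$.

Write $\partial_j^aF_t=\sum_ku_{k,j}\partial_j^{a-1}D_kF_t$. The diagonal arrays $c(j,\dots,j)=u_{k,j}$ have order $a-1\ge q-1$ and $[c]\le\sqrt{2/n}$. Lemmas \ref{L2} and \ref{L4} give random variables $Q_k$ with $\|Q_k\|_8\le C\rho$ such that \eqref{der} equals $E\sum_kQ_kD_kF_t(S)+O(\rho\sqrt{1-t})$. Hence
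$$\Bigl|\frac d{dt}EF_t(S)\Bigr|\le\frac{C\sqrt r\,\rho}{\sqrt{t(1-t)}}.$$
After integration, the law of $S'$ is within $C\sqrt r\rho$ of the standard normal law in total variation. On an enlarged space there is thus a standard normal vector which equals $S'$ outside an event of probability $C\sqrt r\rho$. By \eqref{start} and Markov's inequality, $\Pr(|S'-S|_\infty>n^{-B})\le C\sqrt r\,n^{-q}\le C\sqrt r\rho$.
\end{proof}

\subsection{Proof of Proposition \ref{T3}}
Here $d=r=r_n$. We denote the coordinates of $S$ by $S_k$, and put
$$\delta=\max_{k,j}|u_{k,j}|,\qquad b=\delta\sqrt r,\qquad L_n(g)=\frac1{\sqrt r}\sum_{k=1}^r\Bigl(g(S_k)-\int g\,d\Phi\Bigr).$$
For $k\ne l$ and real $s,t$, let $v_j=su_{k,j}+tu_{l,j}$. Then $|v|^2=s^2+t^2$ and $|v_j|\le2\delta|v|$.

\begin{proof}[Proof of part (1)]
By assumption $b\to0$. Let $\zeta$ be an integrable random variable whose characteristic function vanishes outside $[-1,1]$, and put $g_h(y)=\Pr(y+h\zeta\le x)$. The left side of \eqref{CLT} is $L_n(g_0)$. By the Berry--Esseen theorem, the CDF of $S_k$ is within $C\delta$ of $\Phi$. Hence
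\begin{equation}\label{BE}
E|g_h(S_k)-g_0(S_k)|\le C(h+\delta).
\end{equation}
Let $h_n=K\delta$ with a large constant $K$. Then $E|L_n(g_0-g_{h_n})|\le Cb$.

Next fix $0<h<1$, and for large $n$ put $g=g_{h_n}-g_h$. This function is continuous, $|g|\le1$, $\|g\|_1\le C$, and its Fourier transform vanishes outside $[-1/h_n,1/h_n]$. Its total variation is at most $2$, so $|EL_n(g)|\le Cb$. For $|s|,|t|\le1/h_n$ we have $|v_j|\le2/K$. If $K$ is large, expansion of the logarithms of the characteristic functions gives
$$Ee^{\ii sS_k+\ii tS_l}=e^{-|v|^2/2}\Bigl(1-\frac\ii6\sum_jE(X_j^3)v_j^3\Bigr)+O\bigl(\delta^2e^{-|v|^2/8}\bigr).$$
Subtract the product of the cases $t=0$ and $s=0$, and use Fourier inversion. For $k\ne l$ this gives
$$\Cov(g(S_k),g(S_l))=\alpha(\gamma_{kl}+\gamma_{lk})+O(\delta^2),\qquad\gamma_{kl}=\sum_jE(X_j^3)u_{k,j}^2u_{l,j},$$
where $\alpha$ is bounded and does not depend on $k,l$. We have $|\gamma_{kk}|\le C\delta$, and by \eqref{frame}
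$$\Bigl|\sum_{k,l}\gamma_{kl}\Bigr|\le C\Bigl(\sum_j|u_j|^4\Bigr)^{1/2}\Bigl(\sum_j\Bigl(\sum_lu_{l,j}\Bigr)^2\Bigr)^{1/2}\le Cbr.$$
Using \eqref{BE} for the terms $k=l$, we conclude that $EL_n(g)^2\le C(h+b)$. Therefore
\begin{equation}\label{approx}
\limsup_{n\to\infty}E|L_n(g_0)-L_n(g_h)|\le C\sqrt h,
\end{equation}
with $C$ independent of $h$.

For fixed $h$ we use Lindeberg's method. Let $\psi(y)=r^{-1/2}\sum_kg_h(y_k)$ and $\Lambda=e^{\ii\lambda\psi}$, with $\lambda\in\RR$ fixed. The numbers $p_j=|u_j|^2/\sqrt r$ satisfy $p_j\le b\delta$ and $\sum_j\delta p_j=b$. The derivatives of $g_h$ are bounded, so
$$|\partial_j\psi|\le Cb,\qquad|\partial_j^2\psi|\le Cp_j,\qquad|\partial_j^3\psi|\le C\delta p_j,\qquad\sum_j|\partial_j\psi|^2=|\nabla\psi|^2\le C.$$
Since $p_j|\partial_j\psi|\le b|\partial_j\psi|^2+\delta p_j$, we get $|\partial_j^3\Lambda|\le C(b|\partial_j\psi|^2+\delta p_j)$. The bound on $\partial_j^2\psi$ then gives, for all $y$ and all real $a$,
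\begin{equation}\label{third}
|\partial_j^3\Lambda(y+au_j)|\le C\left(b|\partial_j\psi(y)|^2+(1+a^2)\delta p_j\right).
\end{equation}
Let $\widetilde X_j$ be standard normal. For $0\le t\le1$, let the law of $Y_j$ be the mixture of the laws of $X_j$ and $\widetilde X_j$ with weights $1-t$ and $t$. Take all these variables independent, and put $R_t=\sum_jY_ju_j$. Then
$$\frac d{dt}E\Lambda(R_t)=\sum_jE\left(\Lambda(R_t+(\widetilde X_j-Y_j)u_j)-\Lambda(R_t+(X_j-Y_j)u_j)\right).$$
Expand the $j$-th term about $R_t-Y_ju_j$. The terms of order at most two cancel. By \eqref{third} with $y=R_t$ and the bound on fifth moments, the remainder is at most $C(bE|\partial_j\psi(R_t)|^2+\delta p_j)$. The sum over $j$ is at most $Cb$, so $E\Lambda(S)-E\Lambda(Z)\to0$.

The classical central limit theorem for the variables $g_h(Z_k)$ now shows that $L_n(g_h)\Rightarrow N(0,\Var g_h(Z_1))$. As $h\to0$ this variance tends to $\Phi(x)(1-\Phi(x))$, and \eqref{CLT} follows from \eqref{approx}.
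\end{proof}

\begin{proof}[Proof of part (2)]
We pass to a subsequence along which $r/n\ge c>0$. For $k\ne l$ and all real $s,t$,
$$Ee^{\ii sS_k+\ii tS_l}=e^{-|v|^2/4}\prod_j\cos\frac{v_j}{\sqrt2}=e^{-|v|^2/2}\Bigl(1-\frac1{48}\sum_jv_j^4\Bigr)+O\bigl(n^{-2}e^{-|v|^2/8}\bigr).$$
For $|v|\le n^{1/4}$ this follows from Taylor's formula. For larger $|v|$, the error term absorbs both of the other expressions.

Fourier inversion gives the densities of $S_k$ and of $(S_k,S_l)$ with uniform error $O(n^{-2})$. We integrate them over $[-n^{1/4},x]$ and $[-n^{1/4},x]^2$, and use $\Pr(S_k<-n^{1/4})\le e^{-\sqrt n/2}$. The result is $\Pr(S_k\le x)=\Phi(x)+O(1/n)$ and
$$\Cov\left(1_{\{S_k\le x\}},1_{\{S_l\le x\}}\right)=-\frac18\Phi''(x)^2\sum_ju_{k,j}^2u_{l,j}^2+O\left(|m_{kl}|+|m_{lk}|+n^{-3/2}\right),$$
where $m_{kl}=\sum_ju_{k,j}^3u_{l,j}$. We have $m_{kl}=O(1/n)$, and $m_{kl}=0$ unless $l$ is congruent to $\pm k$ or $\pm3k$ modulo $n$. Moreover,
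$$\sum_{k\ne l}\sum_ju_{k,j}^2u_{l,j}^2\ge\sum_j|u_j|^4-\frac{2r}n\ge\frac{r^2-2r}n.$$
Consequently
$$EL_n(g_0)^2\le\Phi(x)(1-\Phi(x))-\frac r{8n}\Phi''(x)^2+o(1).$$
If \eqref{CLT} held, Fatou's lemma would give $\liminf EL_n(g_0)^2\ge\Phi(x)(1-\Phi(x))$. This is impossible for $x\ne0$, where $\Phi''(x)\ne0$.
\end{proof}

\end{document}
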